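# Optimal Constraint Violation from Untrusted Predictions in Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online convex optimization with adversarial constraints in which each constraint is predicted one round ahead, with total uniform error $\eta_T$. For strongly convex costs, the recent LA-COCO framework obtains cumulative constraint violation (CCV) $O(\log T+\eta_T)$. That bound is conditional on an event outside the learner's control, and the accompanying regret bound grows with $\eta_T$.

We give a deterministic algorithm that has regret $O(\log T)$ and satisfies $\mathrm{CCV}_T\le 2\eta_T+T^{-c}$ on every instance, in every dimension, for any prescribed constant $c$. For every $k$ simultaneously, its violation bound may also discard the $k$ largest prediction errors at a price of $O(\sqrt{k\log(eT/k)})$. In particular, the violation is always $O(\sqrt T)$. For general convex costs we obtain regret $O(\sqrt T)$ and $\mathrm{CCV}_T\le 2\eta_T+e^{-\sqrt T}$.

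Matching lower bounds show that the coefficient 2 cannot be reduced, that an additive term $\delta$ costs regret of order $\log(1/\delta)$, and that in high dimension our violation bound is optimal up to a constant factor for every list of error magnitudes.

## 1 Introduction

A system that must act before its constraints are known often has a forecast of them. A data center estimates its next capacity limit, and a grid operator estimates its next safety margin. A forecast can fail in two ways. If it misses a restriction, following it causes a violation. If it invents a restriction, following it causes unnecessary cost. Online convex optimization (OCO) with adversarial constraints measures these two failures by the cumulative constraint violation and by the regret.

Without predictions, Sinha & Vaze (2024) obtained regret $O(\log T)$ with CCV $O(\sqrt{T\log T})$ for strongly convex costs, and regret $O(\sqrt T)$ with CCV $O(\sqrt T\log T)$ for convex costs. Sarkar & Sinha (2026) reduced the strongly convex CCV to $O(\log T)$ in fixed dimension, and Sarkar & Chakrabartty (2026) made the dependence on the dimension polynomial. Lekeufack & Jordan (2024) used smooth gradient predictions and bounded the CCV by the gradient errors.

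Our starting point is LA-COCO (Anonymous), which measures predictions by their uniform error. Its main theorem gives one sub-policy the bound $\mathrm{CCV}_T\le 16G^2\ln(eT)/\alpha+4\eta_T+6GD$, provided that a "prediction compensation event" $\mathcal E$ occurs. Robustness comes from a Hedge layer, which adds a term of order $\sqrt T$ even when the predictions are exact.

**Table 1:** Regret and violation bounds, with $G,D,\alpha$ treated as constants. "SC" means strongly convex costs and "Cvx" means convex costs. $E_T$ is a sum of squared gradient errors. Theorem 1(iii) refines the last two rows.

| | Costs | Regret | CCV | Condition |
|---|---|---|---|---|
| Sinha & Vaze (2024) | SC | $O(\log T)$ | $O(\sqrt{T\log T})$ | none |
| Sinha & Vaze (2024) | Cvx | $O(\sqrt T)$ | $O(\sqrt T\log T)$ | none |
| Sarkar & Sinha (2026) | SC | $O(\log T)$ | $O_d(\log T)$ | fixed $d$ |
| Sarkar & Chakrabartty (2026) | SC | $O(d\log d\,\log T)$ | $O(d\log d\,\log T)$ | none |
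| Lekeufack & Jordan (2024) | Cvx | $O(1+\sqrt{E_T(f)})$ | $O((1+\sqrt{E_T(g^+)})\log T)$ | smooth predictions |
| LA-COCO, sub-policy B | SC | $O(\log T+\eta_T^2/\log T)$ | $O(\log T+\eta_T)$ | event $\mathcal E$ |
| LA-COCO, Hedge | SC | not stated | $O(\sqrt{T\log T})$ | none |
| **This paper** | SC | $O(\log T)$ | $\min\{2\eta_T+T^{-c},\,O(\sqrt T)\}$ | none |
| **This paper** | Cvx | $O(\sqrt T)$ | $\min\{2\eta_T+e^{-\sqrt T},\,O(\sqrt{T\log T})\}$ | none |

Our algorithm maintains an *anchor*, a gradient descent iterate that ignores the predictions. The played action moves away from the anchor to reduce the predicted violation, and pays a penalty for the distance moved. The penalty weights grow when the action moved farther than the true constraint required, and shrink otherwise. Their total acts as a reserve, which covers all violation beyond twice the prediction error. The multiplicative update keeps the total distance moved within about twice the total distance required. Projecting the anchor onto the true constraint then yields a negative regret term that pays for this movement.

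We prove the following.

- **Unconditional consistency.** The violation is at most $2\eta_T+\delta$, and the regret bound does not depend on the predictions (Theorem 1(i)–(ii)). This also holds for convex costs, which the LA-COCO paper left open (Corollary 1).
- **Optimality for every error profile.** The algorithm discounts the largest errors without being told their number or size (Theorem 1(iii)–(iv)). In high dimension, no learner with regret at most $GD\,T^{3/4}$ does better by more than a constant factor, even if it knows the error magnitudes (Theorem 2).
- **Sharpness of both terms.** The coefficient 2 and the $\log(1/\delta)$ regret cost are necessary (Theorem 3).

Section 2 fixes the model, Section 3 describes the algorithm, Section 4 states the results, and Section 5 concludes. Appendix A contains the proofs and Appendix B discusses related work.

## 2 Problem Setup

Let $\mathcal X\subseteq\mathbb R^d$ be compact and convex, with Euclidean diameter $D>0$. In round $t=1,\dots,T$ the learner receives a prediction $\hat g_t$, plays $x_t\in\mathcal X$, and then observes a cost $f_t$ and a constraint $g_t$. All three functions may be chosen adaptively. We write $u^+=\max\{u,0\}$ and $\ln^+u=(\ln u)^+$. The performance measures are

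$$\mathrm{Regret}_n(x^\star)=\sum_{t=1}^n\big(f_t(x_t)-f_t(x^\star)\big),\qquad \mathrm{CCV}_n=\sum_{t=1}^n g_t^+(x_t).$$

The prediction errors are $\varepsilon_t=\sup_{x\in\mathcal X}|g_t(x)-\hat g_t(x)|$, and $\eta_T=\sum_t\varepsilon_t$.

**Assumptions.** We work under the hypotheses of LA-COCO. An *instance* is a sequence $(\hat g_t,f_t,g_t)_{t\le T}$ that satisfies them.

**Assumption 1 (Regularity).** *The functions $f_t$, $g_t$ and $\hat g_t$ are convex and $G$-Lipschitz on $\mathcal X$.*

All subgradients below are chosen with norm at most $G$.

**Assumption 2 (Feasibility).** *The sets $K_t=\{x\in\mathcal X:g_t(x)\le0\}$ have a non-empty intersection $\mathcal X^\star$.*

No strictly feasible point is needed, and a predicted constraint may be infeasible.

**Assumption 3 (Curvature).** *Every $f_t$ is $\alpha$-strongly convex for a known $\alpha\ge0$.*

The case $\alpha=0$ covers general convex costs, with the convention $1/0=\infty$. Put $a=\alpha D/G$. Adding the strong convexity inequalities at two points at distance $D$ shows that $a\le2$.

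**Trimmed error.** Let $\eta_T^{(k)}$ be the sum of the errors that remain after the $k$ largest are deleted. For real $k\ge0$ define

$$\Lambda(k)=1+\ln^+\frac{T}{1+ak}.$$

This function is non-increasing, and $\Lambda(k)\le\Lambda(k')+\ln(k'/k)$ for $0<k\le k'$. The optimal violation will be expressed through

$$\Psi(\varepsilon)=\min_{k\in\{0,\dots,T\}}\Big\{\eta_T^{(k)}+GD\sqrt{k\Lambda(k)}\Big\}.\tag{1}$$

**Normalization.** Replacing $\mathcal X$ by $\mathcal X/D$ and each function $\phi$ by $\phi(D\,\cdot)/(GD)$ gives $G=D=1$ and curvature $a$. The algorithm, the lemmas and the proofs use these units. The theorems and corollaries are stated in the original units.

## 3 Algorithm

We describe the anchor first, and then the rule that turns the anchor and the prediction into an action.

### 3.1 The anchor

Once $g_t$ is revealed, the anchor $z_t$ is projected onto $K_t$:

$$p_t=\Pi_{K_t}(z_t),\qquad s_t=\|p_t-z_t\|.$$

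Thus $s_t$ is the distance that the true constraint required the learner to move. The next anchor is a gradient step from $p_t$:

$$H_t=H_{t-1}\Big(1+\frac{s_t^2}{2}\Big)+a,\qquad z_{t+1}=\Pi_{\mathcal X}\Big(p_t-\frac{v_t}{H_t}\Big),\qquad v_t\in\partial f_t(p_t).\tag{2}$$

The term $a$ is the usual schedule for strongly convex costs. The factor $1+s_t^2/2$ slows the anchor further whenever it is found to be infeasible.

### 3.2 Distance penalties

Let $J=\lceil\log_2T\rceil$, and let $\mathcal P$ consist of the $N=J+3$ functions

$$\rho(r)=r,\qquad\rho(r)=r^2,\qquad\rho(r)=(r-2^{-j})^+\quad(j=0,\dots,J).$$

Each is convex and non-decreasing on $[0,1]$ and takes values in $[0,1]$ there. Each carries a weight $W_t(\rho)$. The learner plays

$$x_t\in\arg\min_{x\in\mathcal X}\Big\{\hat g_t^+(x)+\frac12\sum_{\rho\in\mathcal P}W_{t-1}(\rho)\,\rho(\|x-z_t\|)\Big\}.\tag{3}$$

With $r_t=\|x_t-z_t\|$, the weights are then updated by

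$$W_t(\rho)=W_{t-1}(\rho)\Big(1+\frac{\rho(r_t)-\rho(s_t)}2\Big).\tag{4}$$

This is the Prod update of Cesa-Bianchi et al. (2007), used without normalization. Every factor is at least $1/2$, so the weights stay positive.

> **Algorithm 1** (units $G=D=1$)
>
> **Input:** $\mathcal X$, horizon $T$, curvature $a$, tolerance $\delta\in(0,1]$.
>
> **Initialize:** any $z_1\in\mathcal X$; $H_0=h:=\min\{\sqrt T,2/a\}$; $W_0(\rho)=\delta/N$ for all $\rho\in\mathcal P$.
>
> **For** $t=1,\dots,T$:
> 1. Receive $\hat g_t$ and play $x_t$ given by (3).
> 2. Observe $f_t$ and $g_t$. Compute $p_t$, $s_t$ and $r_t$.
> 3. Update the weights by (4) and the anchor by (2).

### 3.3 Parameter selection and online realizability

The tolerance $\delta$ is the only free parameter. The algorithm needs no estimate of $\eta_T$ and never computes $\varepsilon_t$. In the original units $\delta\in(0,GD]$, and its cost enters through

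$$L=\ln\big(N(1+GDT/\delta)\big).$$

We will use $h\ge1$, which follows from $a\le 2$, and $L\ge\ln(eT)$, which follows from $N\ge3$.

### 3.4 Computational complexity

A round consists of the convex program (3), a projection onto $K_t$, and one projected gradient step. The state has $O(d+\log T)$ entries, and past constraints are not stored. A round is more expensive than in LA-COCO, which takes only gradient steps and projections onto $\mathcal X$. We assume that the convex programs are solved exactly.

## 4 Theoretical Results

The lemmas are collected in §4.1 and the upper bounds in §4.2. The lower bounds follow in §4.3 and §4.4, and two consequences in §4.5.

### 4.1 Supporting lemmas

Write $\overline W_t=\sum_\rho W_t(\rho)$ and $\zeta_t=g_t^+-\hat g_t^+$. The first lemma shows that the prediction error matters at only two points per round.

**Lemma 1 (Reserve inequality).** *For all $n\le T$, we have $0<\overline W_n\le\delta+n$ and*

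$$\mathrm{CCV}_n+\overline W_n\le\delta+\sum_{t=1}^n\big(\zeta_t(x_t)-\zeta_t(p_t)\big).$$

See Appendix A.1. Since no weight can become large, the distances moved cannot greatly exceed the distances required.

**Lemma 2 (Distance comparison).** *For all $\rho\in\mathcal P$ and $n\le T$,*

$$\sum_{t=1}^n\rho(r_t)\le2\sum_{t=1}^n\rho(s_t)+\frac52L.$$

See Appendix A.2. The next two lemmas concern the anchor alone.

**Lemma 3 (Anchor regret with a distance charge).** *For all $x^\star\in\mathcal X^\star$ and $n\le T$,*

$$\sum_{t=1}^n\big(f_t(p_t)-f_t(x^\star)+3s_t\big)\le20\min\Big\{\sqrt T,\frac{\ln(eT)}a\Big\}.$$

**Lemma 4 (Squared projection distances).** *For $0\le m<n\le T$,*

$$\sum_{t=m+1}^ns_t^2\le3+3\ln^+\frac{n-m}{1+am}.$$

See Appendices A.3 and A.4. Finally, let $\mathrm{Top}_k$ denote the sum of the $k$ largest terms of a sequence.

**Lemma 5 (Largest distances).** *For $1\le k\le T$,*

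$$\mathrm{Top}_k(s)\le11\sqrt{k\Lambda(k)},\qquad\mathrm{Top}_k(r)\le2\,\mathrm{Top}_k(s)+\frac72\min\{k,L\}.$$

See Appendix A.5.

### 4.2 Theorem 1: Unconditional guarantees with predictions

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 with tolerance $\delta\in(0,GD]$ satisfies the following on every instance.*

*(i)* **Regret.** *For all $x^\star\in\mathcal X^\star$ and $n\le T$,*

$$\mathrm{Regret}_n(x^\star)\le20\min\Big\{GD\sqrt T,\frac{G^2\ln(eT)}\alpha\Big\}+\frac52GDL.$$

*(ii)* **Violation.**

$$\mathrm{CCV}_T\le2\eta_T+\delta.$$

*(iii)* **Violation with errors discarded.** *For every $k\in\{0,\dots,T\}$,*

$$\mathrm{CCV}_T\le2\eta_T^{(k)}+\delta+66\,GD\sqrt{k\Lambda(k)}+7\,GD\min\{k,L\}.$$

*(iv)* **Polynomially small tolerance.** *If $\delta=GD\,T^{-c}$ with $c\ge0$, then*

$$\mathrm{Regret}_T(x^\star)\le(30+5c)\min\Big\{GD\sqrt T,\frac{G^2\ln(eT)}\alpha\Big\},$$

$$\mathrm{CCV}_T\le\min\big\{2\eta_T,\ (108+21c)\Psi(\varepsilon)\big\}+GD\,T^{-c}.$$

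See Appendix A.6.

**Remark 1 (Comparison with Theorem 1 of LA-COCO).** Part (i) removes the dependence of the regret on $\eta_T$. Part (ii) removes the event $\mathcal E$, halves the coefficient of $\eta_T$, and replaces the logarithmic additive term by $\delta$. For robustness, put $\kappa=G/(\alpha D)$ and take $k=T$ in (1). Part (iv) then gives

$$\mathrm{CCV}_T=O\Big(GD\sqrt{T\,(1+\ln^+\min\{\kappa,T\})}\Big)$$

for arbitrary predictions, in place of $O(GD\sqrt{\kappa T\log T})$. All of these bounds hold for the same sequence of played actions.

Part (iii) can be much smaller than both extremes. Suppose that $\sqrt T$ predictions have error of order $GD$ and the rest are exact. Then both $2\eta_T$ and the robustness bound are at least of order $GD\sqrt T$, whereas $\Psi=O(GD\,T^{1/4}\sqrt{\log T})$.

**Remark 2 (Gradient errors).** Lemma 4 and Lemma 2 with $\rho(r)=r^2$ give $\sum s_t^2\le3L$ and $\sum r_t^2\le8.5L$. If $\zeta_t$ is $\gamma_t$-Lipschitz, then Lemma 1 and Cauchy–Schwarz also give $\mathrm{CCV}_T\le\delta+5D(L\sum_t\gamma_t^2)^{1/2}$. This parallels the bound of Lekeufack & Jordan (2024), without smoothness or tuning. Their errors are measured at the played points, while $\gamma_t$ is uniform over $\mathcal X$.

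### 4.3 Theorem 2: A matching lower bound for every error profile

In Theorems 2 and 3, $\mathcal X$ is a Euclidean ball of diameter $D$ and $0\le\alpha\le G/D$. The learner may be randomized, in which case regret and violation are expectations on a fixed instance.

**Theorem 2.** *Let $d\ge T$ and $GD\ge\xi_1\ge\dots\ge\xi_T\ge0$. For every learner there is an instance whose $i$-th largest prediction error is at most $\xi_i$ for all $i$, and on which*

$$\mathrm{CCV}_T\ge10^{-5}\,\Psi(\xi)\qquad\text{or}\qquad\max_{x^\star\in\mathcal X^\star}\mathrm{Regret}_T(x^\star)>GD\,T^{3/4}.$$

See Appendix A.7.

**Remark 3.** The restriction $\xi_1\le GD$ loses nothing, because the proof of Theorem 1 applies with each $\varepsilon_t$ replaced by $\min\{\varepsilon_t,GD\}$. So in high dimension, $\Psi$ is the optimal violation up to a constant factor and the additive term $GD\,T^{-c}$. This includes its logarithmic factor and its dependence on $\alpha$.

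### 4.4 Theorem 3: Sharpness of the bound $2\eta_T+\delta$

**Theorem 3.** *(a) Let $q\ge5$ be an integer, $d\ge qT$, and $0<\eta\le GD\sqrt T/4$. For every learner there is an instance with $\eta_T\le\eta$ and*

$$\mathrm{CCV}_T\ge2\big(1-2/\sqrt q\big)\eta.$$

*(b) Let $d=1$, $C>0$ and $0<\delta\le GD/4$. If a learner guarantees $\mathrm{CCV}_T\le C\eta_T+\delta$ on all instances, then on some instance*

$$\max_{x^\star\in\mathcal X^\star}\mathrm{Regret}_T(x^\star)\ge\frac{GD}{32}\min\Big\{T,\ \frac{\ln(GD/(4\delta))}{\ln(1+2C)}\Big\}.$$

See Appendix A.8.

By (a) and Theorem 1(ii), the minimax violation over all dimensions is exactly $2\eta$ for an error budget $\eta\le GD\sqrt T/4$. By (b), regret $O(\log T)$ permits a polynomially small additive term and nothing smaller. Removing the additive term altogether forces linear regret.

### 4.5 Corollaries

**Corollary 1 (General convex costs).** *For $\alpha=0$ and $\delta=GDe^{-\sqrt T}$, Algorithm 1 has regret $O(GD\sqrt T)$ and*

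$$\mathrm{CCV}_T\le\min\Big\{2\eta_T+GDe^{-\sqrt T},\ O\big(GD\sqrt{T\ln(eT)}\big)\Big\}.$$

In low dimension, a prediction-free algorithm may have violation below $\Psi$. Any such guarantee can be retained.

**Corollary 2 (Combination with any prediction-free algorithm).** *Suppose that an algorithm has regret at most $R_0\ge0$ and violation at most a known $V_0>0$ for every horizon up to $T$. Let $U$ be the smallest of the violation bounds in Theorem 1. Then there is an algorithm with*

$$\mathrm{CCV}_T\le\min\{2U,\ 2V_0+GD\}$$

*whose regret exceeds the bound of Theorem 1(i) by at most $R_0$.*

For example, for $\alpha>0$ the algorithm of Sarkar & Chakrabartty (2026) has $R_0$ and $V_0$ of order $d\log(1+d)\,G^2\ln(eT)/\alpha$. Both corollaries are proved in Appendix A.9.

## 5 Conclusion

Untrusted constraint predictions can reduce the violation to twice their total error, plus a polynomially small term, while the regret keeps its usual order. The same algorithm discounts large errors optimally in high dimension.

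Two questions remain. The first is the optimal joint dependence on the errors and the dimension when $d$ is much smaller than $T$. The second is how much of Theorem 1 survives when only a constant number of gradient evaluations is allowed per round.

## References

M. Abdullah, G. Iosifidis, S. E. Elayoubi, and T. Chahed. Dynamic optimistic constrained OCO with memory via delay equivalence. arXiv:2611.08302, 2026.

D. Anderson, G. Iosifidis, and D. J. Leith. Lazy Lagrangians with predictions for online learning. arXiv:2201.02890, 2022.

Anonymous. Learning-augmented online convex optimization with adversarial constraints. Manuscript under double-blind review.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

H. Guo, X. Liu, H. Wei, and L. Ying. Online convex optimization with hard constraints: Towards the best of two worlds and beyond. *NeurIPS*, 2022.

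J. Lekeufack and M. I. Jordan. An optimistic algorithm for online convex optimization with adversarial constraints. arXiv:2412.08060, 2024.

S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the American Mathematical Society*, 109:517–522, 1990.

A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.

D. Sarkar and A. Chakrabartty. Nested convex-body chasing for online optimization with evolving feasible sets. arXiv:2608.29074, 2026.

D. Sarkar and A. Sinha. A geometric approach to constrained online learning. arXiv:2605.21107, 2026.

A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.

T. van Erven, S. Sachs, W. M. Koolen, and W. Kotłowski. Robust online convex optimization in the presence of outliers. *COLT*, 2021.

R. Vaze and A. Sinha. $O(\sqrt T)$ static regret and instance dependent constraint violation for constrained online convex optimization. arXiv preprint, 2025.

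V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

W. Zhang. Data-dependent regret and Polyak corrections for constrained online convex optimization. arXiv:2607.25480, 2026.

## A Proofs

Throughout, $G=D=1$, so $r_t,s_t\in[0,1]$. Concavity of the logarithm and a check at the endpoints give

$$\ln(1+y/2)\ge0.4\,y\ \text{ on }[0,1],\qquad\ln(1+y/2)\ge0.8\,y\ \text{ on }[-1,0].\tag{5}$$

### A.1 Proof of Lemma 1 (Reserve inequality)

Compare the objective in (3) at $x_t$ and at $p_t$. Together with (4), this gives

$$\overline W_t-\overline W_{t-1}=\frac12\sum_\rho W_{t-1}(\rho)\big(\rho(r_t)-\rho(s_t)\big)\le\hat g_t^+(p_t)-\hat g_t^+(x_t).$$

The right side is at most 1, and $\overline W_0=\delta$. Hence $\overline W_n\le\delta+n$. Positivity was noted after (4).

Since $g_t^+(p_t)=0$, adding $g_t^+(x_t)$ to both sides gives

$$g_t^+(x_t)+\overline W_t-\overline W_{t-1}\le\zeta_t(x_t)-\zeta_t(p_t).$$

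Summing over $t\le n$ completes the proof. ∎

### A.2 Proof of Lemma 2 (Distance comparison)

Apply (5) with $y=\rho(r_t)-\rho(s_t)$. For either sign of $y$, the non-negativity of $\rho$ gives

$$\ln\frac{W_t(\rho)}{W_{t-1}(\rho)}\ge0.4\,\rho(r_t)-0.8\,\rho(s_t).$$

The left sides sum to $\ln(W_n(\rho)/W_0(\rho))$. By Lemma 1 this is at most $\ln(N(\delta+T)/\delta)=L$. Dividing by $0.4$ gives the claim. ∎

### A.3 Proof of Lemma 3 (Anchor regret with a distance charge)

Put $A_t=\|z_t-x^\star\|^2$ and $B_t=\|p_t-x^\star\|^2$. Both lie in $[0,1]$. Since $x^\star\in K_t$, the projection inequality gives

$$B_t\le A_t-s_t^2.\tag{6}$$

Non-expansiveness of $\Pi_{\mathcal X}$ gives $A_{t+1}\le B_t-2\langle v_t,p_t-x^\star\rangle/H_t+1/H_t^2$. By strong convexity,

$$f_t(p_t)-f_t(x^\star)\le\frac{(H_t-a)B_t-H_tA_{t+1}}2+\frac1{2H_t}.$$

By (2), (6) and $B_t\le1$,

$$(H_t-a)B_t=H_{t-1}B_t+\tfrac12H_{t-1}s_t^2B_t\le H_{t-1}A_t-\tfrac12H_{t-1}s_t^2.$$

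Now use $3s_t-H_{t-1}s_t^2/4\le9/H_{t-1}$ and $H_t\ge H_{t-1}$ to obtain

$$f_t(p_t)-f_t(x^\star)+3s_t\le\frac{H_{t-1}A_t-H_tA_{t+1}}2+\frac{19}{2H_{t-1}}.\tag{7}$$

We claim that $hH_{t-1}\ge\max\{h^2,t\}$ for $t\le T$. This is immediate if $h=\sqrt T$. If $h=2/a$, then $hH_{t-1}\ge h^2+2(t-1)$, and the claim follows from $h\ge1$. Therefore

$$\sum_{t=1}^T\frac1{H_{t-1}}\le h\int_0^T\frac{du}{\max\{h^2,u\}}=h\ln\frac{eT}{h^2}.$$

Summing (7) over $t\le n$ gives at most $h/2+\frac{19}2h\ln(eT/h^2)\le10h\ln(eT/h^2)$.

Finally, $1\le h\le2/a$ gives $h\ln(eT/h^2)\le2\ln(eT)/a$. The inequality $1+2\ln u\le2u$ at $u=\sqrt T/h$ gives $h\ln(eT/h^2)\le2\sqrt T$. ∎

### A.4 Proof of Lemma 4 (Squared projection distances)

Let $M=n-m$. Since $H_t$ is non-decreasing, the rounds in $(m,n]$ split into an initial segment on which $H_t\le M$ and a final segment on which $H_t>M$. Either segment may be empty.

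Suppose that the initial segment is non-empty and ends at $\tau$. By (2), (5) and $H_m\ge1+am$,

$$M\ge H_\tau\ge(1+am)\exp\Big(0.4\sum_{t=m+1}^\tau s_t^2\Big).$$

This segment therefore contributes at most $2.5\ln^+(M/(1+am))$.

For the final segment, fix $x^\star\in\mathcal X^\star$ and use the notation of A.3. We have $A_{t+1}-B_t\le2\|z_{t+1}-p_t\|\le2/H_t$. By (6),

$$s_t^2\le A_t-A_{t+1}+2/M.$$

The sum over this segment is at most $1+2=3$. ∎

### A.5 Proof of Lemma 5 (Largest distances)

*Required distances.* By Cauchy–Schwarz and Lemma 4 with $m=k$, any set of at most $k$ rounds after round $k$ contributes at most $\sqrt{3k\Lambda(k)}$.

Split the first $k$ rounds into the non-empty blocks $(k_{j+1},k_j]$, where $k_j=\lfloor k2^{-j}\rfloor$ and $j\ge0$. Block $j$ starts after $m=k_{j+1}$ and has length $M\le\min\{m+1,k2^{-j}\}$. If $m=0$, then $M/(1+am)=1$. If $m\ge1$, then

$$\frac M{1+am}\le\frac{2m}{1+am}\le\frac{2k}{1+ak}\le\frac{2T}{1+ak}.$$

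In both cases, Lemma 4 bounds the block's sum of squares by $3(\Lambda(k)+\ln2)\le6\Lambda(k)$. Applying Cauchy–Schwarz within each block,

$$\mathrm{Top}_k(s)\le\Big(\sqrt3+\sqrt6\sum_{j\ge0}2^{-j/2}\Big)\sqrt{k\Lambda(k)}\le11\sqrt{k\Lambda(k)}.$$

*Distances moved.* Let $s_*$ be the $k$-th largest of the $s_t$. Let $\theta$ be the smallest element of $\{2^{-j}:0\le j\le J\}$ with $\theta\ge s_*$. Then $\theta\le2s_*+1/T$, and

$$\sum_t(s_t-\theta)^+\le\sum_t(s_t-s_*)^+=\mathrm{Top}_k(s)-ks_*.$$

Lemma 2 with $\rho(r)=(r-\theta)^+$ now yields

$$\mathrm{Top}_k(r)\le k\theta+\sum_t(r_t-\theta)^+\le2\,\mathrm{Top}_k(s)+1+\frac52L.$$

The claim follows from $L\ge1$ and the trivial bound $\mathrm{Top}_k(r)\le k$. ∎

### A.6 Proof of Theorem 1

For (i), Lipschitz continuity gives $f_t(x_t)\le f_t(p_t)+r_t+s_t$. By Lemma 2 with $\rho(r)=r$,

$$\mathrm{Regret}_n(x^\star)\le\sum_{t=1}^n\big(f_t(p_t)-f_t(x^\star)+3s_t\big)+\frac52L.$$

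Lemma 3 bounds the sum.

For (ii) and (iii), note that $|\zeta_t|\le\varepsilon_t$ and that $\zeta_t$ is 2-Lipschitz. Hence

$$\zeta_t(x_t)-\zeta_t(p_t)\le2\min\{\varepsilon_t,\ 1,\ r_t+s_t\}.$$

Using the bound $2\varepsilon_t$ in every round of Lemma 1 gives (ii), which is also (iii) for $k=0$. For $k\ge1$, use $2(r_t+s_t)$ instead in the $k$ rounds with the largest errors. This gives

$$\mathrm{CCV}_T\le\delta+2\eta_T^{(k)}+2\,\mathrm{Top}_k(r)+2\,\mathrm{Top}_k(s),$$

and Lemma 5 yields (iii).

For (iv), $N\le3T$ gives $L\le\ln(6T^{c+2})\le(c+2)\ln(eT)$. Also $\ln(eT)\le2\min\{\sqrt T,\ln(eT)/a\}$, so the regret bound follows from (i).

Since $a\le2$, we have $\ln(eT)\le\Lambda(k)+\ln(1+2k)$. Using $\ln(1+u)\le\sqrt u$,

$$\min\{k,\ln(eT)\}\le\min\{k,\Lambda(k)\}+\sqrt{2k}\le3\sqrt{k\Lambda(k)}.$$

So (iii) is at most $\delta+2\eta_T^{(k)}+(66+21(c+2))\sqrt{k\Lambda(k)}$. Minimizing over $k$ and combining with (ii) completes the proof. ∎

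### A.7 Proof of Theorem 2

Here and in A.8, $\mathcal X$ is the ball of radius $1/2$ about the origin and $a\le1$.

It suffices to treat deterministic learners. Given a randomized learner, consider the deterministic learner that plays its mean action on each input history. By Jensen's inequality, on any fixed instance the regret and violation of the mean learner are at most the expected regret and violation of the original.

Let $V=\Psi(\xi)/4$. We may assume that $V>0$. Write $\xi^{(k)}=\sum_{i>k}\xi_i$.

**Step 1: a single-phase adversary.** Suppose that $0\le b_t\le\xi_t$ and $\sum_tb_t^2\le1$. Let $x[t]$ denote the $t$-th coordinate of $x$. In round $t$ use

$$f_t(x)=\tfrac a2\|x\|^2,\qquad\hat g_t(x)=|x[t]|,\qquad g_t(x)=\big|x[t]-\sigma_tb_t/2\big|,$$

where $\sigma_t\in\{\pm1\}$ satisfies $\sigma_tx_t[t]\le0$. The point with coordinates $\sigma_tb_t/2$ (and zeros beyond the $T$-th) lies in $\mathcal X$ and is feasible. The errors are at most $b_t/2$, and

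$$\mathrm{CCV}_T\ge\frac12\sum_tb_t.$$

**Step 2: choosing the error sizes.** Suppose first that $\sum_i\min\{\xi_i,1/V\}\ge V$. Choose $0\le b_i\le\min\{\xi_i,1/V\}$ with sum $V$. Then $\sum b_i^2\le1$, and Step 1 gives violation at least $V/2$.

Otherwise, let $n_0$ be the number of indices with $\xi_i\ge1/V$. Then $n_0<V^2$ and $\xi^{(n_0)}<V$. Put

$$\lambda=\Lambda(V^2),\qquad\theta=\lambda/V,$$

and let $k\le n_0$ be the number of indices with $\xi_i\ge\theta$. We claim that

$$\sum_{i\le n_0}\min\{\xi_i,\theta\}\ge V.\tag{8}$$

This is clear if $k\theta\ge V$. If not, then $k\lambda<V^2$. For $k\ge1$ this gives

$$k\Lambda(k)\le k\lambda+k\ln(V^2/k)\le2V^2,$$

and the bound $k\Lambda(k)\le 2V^2$ also holds for $k=0$. By (1), $4V\le\xi^{(k)}+\sqrt2V$. Hence

$$\sum_{k<i\le n_0}\xi_i=\xi^{(k)}-\xi^{(n_0)}\ge(3-\sqrt2)V\ge V.$$

All terms of this sum are below $\theta$, which proves (8).

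By (8), there are numbers $0\le\nu_i\le\min\{\xi_i,\theta\}$, for $i\le n_0$, with

$$\sum_i\nu_i=V,\qquad\sum_i\nu_i^2\le\theta V=\lambda.$$

If $\lambda\le225$, Step 1 with $b_i=\nu_i/15$ (and $b_i=0$ for $i>n_0$) gives violation at least $V/30$. From now on assume $\lambda>225$. Then $\ln T\ge\ln(T/(1+aV^2))=\lambda-1$.

**Step 3: dividing the errors among phases.** Keep the $n=\lceil n_0/64\rceil$ indices with the largest $\nu_i$. Their sum is at least $V/64$. Also $n\le n_0<V^2$ and $n\le T/32$. Define

$$B=\lceil T^{3/4}+an\rceil,\qquad m=\Big\lfloor\log_{64}\frac T{6B}\Big\rfloor.$$

Since $B\le2\max\{T^{3/4},1+an\}$, we have $T/(6B)\ge e^{(\lambda-1)/4}/12$. It follows that $m\ge0.06\lambda-2\ge\lambda/20$.

Place the kept indices into groups $I_1,\dots,I_m$, always adding to a group whose current sum of $\nu_i^2$ is smallest. As $\nu_i\le1$, each final sum is at most $\lambda/m+1\le21$. Setting $b_i=\nu_i/5$ therefore gives $\sum_{i\in I_j}b_i^2\le1$ for every $j$. Put

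$$\omega_j=64^jB,\qquad T_j=16|I_j|+2\omega_j,\qquad\beta_j=\omega_j/T_j\le\tfrac12.$$

Phase $j$ will last $T_j$ rounds. The phases fit in the horizon, because $\sum_jT_j\le16n+3\cdot64^mB\le T$. Assign a coordinate $w_j$ to each phase and a further coordinate $y_i$ to each kept index. This uses $m+n\le T\le d$ coordinates.

**Step 4: the multi-phase adversary.** Throughout phase $j$ the cost is

$$f_t(x)=\tfrac a2\|x\|^2-\beta_jw_j.$$

While $I_j$ has an unused index, let $i$ be the smallest one and announce

$$\hat g_t(x)=\tfrac12\big(|y_i|-b_iw_j\big)^+.$$

- If $w_j(x_t)<1/32$, reveal $g_t=\hat g_t$.
- If $w_j(x_t)\ge1/32$, choose $\sigma_i\in\{\pm1\}$ with $\sigma_iy_i(x_t)\le0$, reveal $g_t(x)=\frac12|y_i-\sigma_ib_iw_j|$, and mark $i$ as used.

Once all of $I_j$ is used, set $g_t=\hat g_t=0$ for the rest of the phase.

All these functions are convex and 1-Lipschitz on $\mathcal X$, and all constraints vanish at the origin. A prediction error occurs only in a round that uses an index $i$. In that round $g_t$ and $\hat g_t$ are both within $b_i/4$ of $|y_i|/2$, so the error is at most $b_i/2\le\xi_i$. Each index is used at most once, so the sorted errors are dominated by $\xi$. The violation in the round that uses $i$ is at least $b_i/64$.

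Suppose that every phase uses all its indices. Fill any remaining rounds with the cost $\frac a2\|x\|^2$ and $g_t=\hat g_t=0$. Then

$$\mathrm{CCV}_T\ge\frac{V}{64\cdot5\cdot64}\ge10^{-5}\,\Psi(\xi).$$

**Step 5: an unused index forces large regret.** Otherwise, stop the construction after the first phase $j$ that ends with an unused index. Define a point $u$ by $w_j(u)=1/8$ and $y_i(u)=\sigma_ib_i/8$ for the used $i\in I_j$, with all other coordinates zero. Then $\|u\|^2\le1/32$, and every constraint revealed so far vanishes at $u$.

Fill the remaining rounds with $f_t(x)=\frac a2\|x-u\|^2$ and $g_t=\hat g_t=0$. These rounds add non-negative regret against $u$. The regret in phases $1,\dots,j$ has three parts.

- *Linear terms in phase $j$.* Fewer than $|I_j|\le T_j/16$ rounds have $w_j(x_t)\ge1/32$. The average of $w_j(x_t)$ over the phase is thus at most $\frac1{32}+\frac1{16}\cdot\frac12=\frac1{16}$. These terms contribute at least $\omega_j/16$.
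- *Linear terms in earlier phases.* These contribute at least $-\frac12\sum_{l<j}\omega_l\ge-\omega_j/126$.
- *Quadratic terms.* These contribute at least $-\frac a{64}\sum_{l\le j}T_l\ge-an/4-2\omega_j/63$.

Since $\frac1{16}-\frac1{126}-\frac2{63}>\frac1{64}$, we conclude that

$$\mathrm{Regret}_T(u)>\frac{\omega_j}{64}-\frac{an}4\ge B-an\ge T^{3/4}.\qquad∎$$

### A.8 Proof of Theorem 3

**(a)** Let $b=2\eta/T\le1/(2\sqrt T)$. Give each round its own block of $q$ coordinates, and write $y\in\mathbb R^q$ for the block of round $t$. Let $\varphi(y)$ be the distance from $y$ to $\mathrm{conv}\{be_1,\dots,be_q\}$.

Use the cost $\frac a2\|x\|^2$ and the prediction $\hat g_t=\varphi+b/2$. The true constraint will be one of the convex 1-Lipschitz functions

$$g^{(i)}(y)=\max\{\varphi(y),\ b-y_i\},\qquad i=1,\dots,q.$$

Points of the simplex have non-negative coordinates, so $-y_i\le\varphi(y)$. Hence $\varphi\le g^{(i)}\le\varphi+b$. Every choice of $i$ therefore has error at most $b/2$, and $\eta_T\le\eta$.

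Consider the learner's block $y$. If $\|y\|\ge2b$, then $\varphi(y)\ge b$. If $\|y\|<2b$, then $y_i\le2b/\sqrt q$ for some $i$. In either case some index $i_t$ has $g^{(i_t)}(y)\ge b(1-2/\sqrt q)$, and the adversary reveals that constraint.

The point whose $t$-th block is $be_{i_t}$ for every $t$ has norm $b\sqrt T\le1/2$ and satisfies all the constraints. The total violation is at least $Tb(1-2/\sqrt q)=2\eta(1-2/\sqrt q)$.

**(b)** Here $\mathcal X=[-\frac12,\frac12]$. In every round use the cost $f(x)=\frac a2x^2-\frac x2$, which is 1-Lipschitz and non-increasing on $\mathcal X$. Set

$$n=\min\Big\{T,\ 1+\Big\lfloor\frac{\ln(1/(4\delta))}{\ln(1+2C)}\Big\rfloor\Big\},\qquad\mu_t=4\delta(1+2C)^{t-1}.$$

Then $\mu_t\le1$ for $t\le n$. Consider the instance with $g_t=0$ for all $t$, with $\hat g_t(x)=\mu_tx^+$ for $t\le n$, and with $\hat g_t=0$ afterwards.

Suppose that $x_t>1/4$ for some $t\le n$. Form a second instance by setting $g_t=\hat g_t$ in that round and making all later constraints and predictions zero. The origin is feasible, and the learner's first $t$ actions are unchanged. On the second instance,

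$$\eta_T=\frac12\sum_{\tau<t}\mu_\tau=\frac{\mu_t-4\delta}{4C},\qquad\mathrm{CCV}_T>\frac{\mu_t}4=C\eta_T+\delta.$$

This contradicts the learner's guarantee.

So on the first instance $x_t\le1/4$ for all $t\le n$. Against $x^\star=1/2$, each of these rounds has regret at least $f(\frac14)-f(\frac12)=\frac18-\frac{3a}{32}\ge\frac1{32}$. Later rounds have non-negative regret, so the total is at least $n/32$. ∎

### A.9 Proofs of Corollaries 1 and 2

For Corollary 1, the stated tolerance gives $L=O(\sqrt T)$, and $a=0$ gives $\Lambda(T)=\ln(eT)$. Apply Theorem 1(i), (ii), and (iii) with $k=T$.

For Corollary 2, run Algorithm 1 until the end of the first round $\tau$ with $\mathrm{CCV}_\tau\ge V_0$. Then start the prediction-free algorithm on the remaining rounds. If there is no such round, then $\mathrm{CCV}_T\le\min\{U,V_0\}$.

Otherwise $V_0\le\mathrm{CCV}_\tau\le U$, because the first $\tau$ actions agree with those of Algorithm 1 on the whole realized sequence. Also $\mathrm{CCV}_\tau\le V_0+1$, since feasibility and Lipschitz continuity bound each round's violation by 1. Therefore

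$$\mathrm{CCV}_T\le\mathrm{CCV}_\tau+V_0\le\min\{2U,\ 2V_0+1\}.$$

Every $x^\star\in\mathcal X^\star$ is feasible for both parts of the horizon, so the two regret bounds add. ∎

## B Related Work

**Online convex optimization with constraints.** Sinha & Vaze (2024) developed the Lyapunov surrogate on which LA-COCO is built. Their adaptive steps shrink as violation accumulates, and the factor $1+s_t^2/2$ in (2) serves a similar purpose. Gradient descent with projections onto revealed constraints was studied by Vaze & Sinha (2025) and Sarkar & Sinha (2026). Our anchor is of this type, but projects onto the current constraint only. The negative term in Lemma 3 comes from the classical projection inequality; see Zhang (2026) for related regret corrections from feasibility steps. Proximal steps that contain a clipped constraint appear in Guo et al. (2022).

**Predictions and optimistic methods.** The prediction model and the measure $\eta_T$ are those of LA-COCO (Anonymous). Pairing a prediction-free iterate with a corrected action is the structure of optimistic mirror descent (Rakhlin & Sridharan, 2013). Anderson et al. (2022), Lekeufack & Jordan (2024) and Abdullah et al. (2026) apply optimism to constrained problems. They also use cost predictions to reduce regret, which we do not consider.

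**Multiplicative updates and outliers.** The logarithmic estimate in Lemma 2 follows the analysis of Prod (Cesa-Bianchi et al., 2007). Choosing actions so that a mixture of betting strategies cannot gain much is the idea of defensive forecasting (Vovk et al., 2005). Here the total wealth also serves as the violation reserve of Lemma 1. Van Erven et al. (2021) study regret when outlying rounds are excluded, whereas our CCV counts every round. Apart from the factor $\Lambda$, formula (1) resembles the interpolation functional between $\ell_1$ and $\ell_2$ (see Montgomery-Smith, 1990).

**Lower bounds.** The use of fresh coordinates goes back, in this problem, to Sinha & Vaze (2024). Geometrically growing phases, with a stop that exposes large regret, are used by Sarkar & Sinha (2026) and Sarkar & Chakrabartty (2026). The latter also use the reduction to the mean action. Theorem 2 combines these devices with predictions that are exact until the learner enters the targeted region. The adversary thus spends an error only when it obtains a proportional violation.
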